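# Learning from Natural Lower Bounds without Modular Gates: A Counterexample and a Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carmosino, Impagliazzo, Kabanets and Kolokolova proved that natural lower bounds give learning algorithms for circuit classes containing $\mathsf{AC}^0[p]$, and that their construction cannot be carried out in $\mathsf{AC}^0$. We study what survives without modular gates.

The implication can fail. For a non-explicit gate family $G$, constant-depth circuits with one layer of $G$-gates have natural lower bounds of size $2^{n^{\Omega(1)}}$. Yet they cannot be learned by ordinary circuits in time $2^{n/2}$, even over the uniform distribution with membership queries.

The implication returns once gates may be nested. For every gate family $G$, such lower bounds against $\mathsf{AC}^0[G]$ at every depth give quasipolynomial-time learning in the same model, to error $1/\mathrm{polylog}(n)$. For this we build a black-box generator within $\mathsf{AC}^0$. With output length $2^\ell$, it achieves error $\ell^{-c}$ for any fixed $c$. We also show that, for $\ell^2\le n\le 2^{\sqrt\ell}$, no fully black-box generator of depth $d$ and polynomial size achieves error $\ell^{-4d}$.

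## 1 Introduction

A natural lower bound [RR97] supplies an efficient test that separates the truth tables of easy functions from random ones. Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16] turned any such test into a learning algorithm, provided the circuit class contains $\mathsf{AC}^0[p]$ for some prime $p$. Throughout, *learning* is over the uniform distribution, with membership queries, and with ordinary Boolean circuits as hypotheses.

Their proof uses modular gates twice: to compute Nisan–Wigderson designs, and to amplify hardness. They also prove that $\mathsf{AC}^0$ cannot compute the designs [CIKK16, Section 6]. This leaves open whether the theorem itself needs modular gates.

The answer depends on whether gates may be nested. For a family $G$ of Boolean gates, let $\mathsf{AC}^0[G]$ denote constant-depth circuits with AND, OR, NOT and $G$-gates. Let $\mathsf{AC}^0\circ G\circ\mathsf{AC}^0$ denote those in which no path meets two $G$-gates. The generator of [CIKK16] calls the target function in one parallel layer, so their theorem covers $\mathsf{AC}^0[p]\circ G\circ\mathsf{AC}^0[p]$ for every $G$. Without the modular gates, this statement is false.

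**Theorem 1.1 (Natural lower bounds without learning).** *There are a non-explicit family $G=(G_n)$ of $n$-variate gates and a constant $\alpha>0$ such that:*

1. *For every $d$ and all large $\ell$, each $\ell$-variate function with an $\mathsf{AC}^0\circ G\circ\mathsf{AC}^0$ circuit of depth $d$ and size $2^{\ell^{\alpha/d^2}}$ has a Fourier coefficient of magnitude at least $2^{-\ell/4}$. Having no such coefficient is a $\mathsf P$-natural property of largeness $1-o(1)$.*
2. *For all large $n$, no Boolean circuit of size $2^{n/2}$ agrees with $G_n$ on more than a $1/2+n^{-\log n}$ fraction of inputs.*

No example of this kind exists when gates may be nested.

**Theorem 1.2 (Learning without modular gates: simplified version).** *Let $G$ be any gate family. Suppose that, for every $d$, some $\mathsf P$-natural property is useful against depth-$d$ $\mathsf{AC}^0[G]$ circuits of size $2^{\ell^{\Omega(1)}}$. Then, for every fixed $c$, polynomial-size $\mathsf{AC}^0[G]$ is learnable to error $\epsilon$ in randomized time $\exp(\mathrm{polylog}(n)+O(\epsilon^{-1/c}))$.*

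### 1.1 Generators within $\mathsf{AC}^0$

Both theorems concern the main tool of [CIKK16], the *black-box generator*. It maps a function $f$ to a distribution of $\ell$-variate functions that are easy relative to $f$. Any test that breaks this distribution can be used to learn $f$ to error $\epsilon$. Within polynomial-size $\mathsf{AC}^0$ we show the following.

- With one layer of calls to $f$, there is no generator even for $\epsilon=1/4$ (Corollary 3.5).
- With nested calls, there is one for $\epsilon=\ell^{-c}$, of depth depending only on $c$ (Theorem 5.1).
- At depth $d$, no fully black-box generator reaches $\epsilon=\ell^{-4d}$ when $\ell^2\le n\le2^{\sqrt\ell}$ (Theorem 6.1).

The construction rests on a result about noise stability (Theorem 4.1). Take any gate, on at most $2^\sigma$ inputs, whose stability at noise $1/\sigma$ is at most $0.9$. A fixed constant-depth circuit built from this gate has stability at most $2^{-\sigma^c}$ at noise $\sigma^{-c}$. Such a circuit can replace parity in both places where [CIKK16] needs it.

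### 1.2 Our techniques

**The counterexample.** The values $G(x)$ are independent coins with small biases $q(x)$, where $q$ is a random function dominated by its low-degree terms. The coins make $G$ hard. We show that one layer of queries cannot erase the biases, so every small circuit in the class correlates with a somewhat larger $\mathsf{AC}^0$ circuit. The difficulty is that the circuit may depend on $G$. We therefore need a failure probability small enough for a union bound over all circuits.

**The construction.** If the target $f$ is stable under noise, a low-degree algorithm learns it. Otherwise we use $f$ itself as the noise-sensitive gate.

The main task is to remove the low-degree Fourier coefficients of such a gate. Rejection sampling can do this if it has coins that low-degree tests cannot see. A deterministic circuit has no such coins. So we split the input into rows, and use the gate values of row $j+1$ as the coins for row $j$. These coins are imperfect, but rejections are rare, and each row passes on only a fraction of the error it receives. The error decays exponentially along the chain, although all rows are tested in parallel.

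### 1.3 Related work

The theorem of [CIKK16] has been used for learning speedups and connections with pseudorandom functions [OS17], and for richer classes with modular gates [GK24]; see the survey [GNO26]. Karchmer [Kar24] gave conditional obstacles to deriving PAC learning from natural proofs when the example distribution is not uniform. Theorem 1.1 is unconditional and holds in the learning model of [CIKK16].

Viola [Vio04] built constant-depth generators from mildly hard functions, with size exponential in the input length of the hard function. He also proved lower bounds through noise sensitivity, and Theorem 6.1 adapts that argument. Cheng and Li [CL18] showed that $\mathsf{AC}^0$ extractors cannot have error below $2^{-\mathrm{polylog}(n)}$. Theorem 1.1 needs an obstruction of this type for a single source against all circuits at once. Separating heavy from light queries is familiar from black-box lower bounds such as [SV10].

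Amplifying hardness with a noise-sensitive function is due to O'Donnell [O'D04], and our reconstruction uses hard-core boosting [Imp95, KS03]. The interpolation identity in Section 4 is of the kind used in dual polynomials for OR [Špa08]. Lemma 4.3 is a constant-depth form of a Bernoulli factory [KO94].

**The remainder of the paper.** Section 2 collects tools. Section 3 proves the counterexample. Section 4 constructs the substitute for parity, and Section 5 derives the generator and the learning algorithm. Section 6 proves the lower bound on the error, and Section 7 concludes.

## 2 Definitions and tools

### 2.1 Circuits, natural properties and generators

Bits are $\pm1$, and logarithms are base 2. Size counts wires, and depth ignores NOT gates.

A *$\mathsf P$-natural property* is a set of truth tables, decidable in time $2^{O(\ell)}$, that contains at least a $1/5$ fraction of the $\ell$-variate functions. It is *useful* against a class if, for all large $\ell$, it contains no function from the class.

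**Definition 2.1 (Fully black-box generator).** A *generator* is an AND/OR/NOT circuit $\mathrm{Gen}^f(z,i)$ with oracle gates for an $n$-variate $f$, where $i\in\{\pm1\}^\ell$. Write $g_z$ for the truth table of $\mathrm{Gen}^f(z,\cdot)$. A *distinguisher* accepts $g_z$, for uniform $z$, with probability at least $1/5$ more than it accepts a uniform table.

The generator *has error $\epsilon$* if there is a randomized algorithm with the following property. Given oracle access to any $f$ and any distinguisher $\mathcal D$ for $\mathrm{Gen}^f$, it runs in time $\mathrm{poly}(n,1/\epsilon,2^\ell)$. With probability at least $2/3$, it outputs a circuit with $\mathcal D$-gates that errs on at most an $\epsilon$ fraction of the inputs of $f$.

This is stricter than [CIKK16, Definition 3.1], where the circuits for $g_z$ may depend on $f$.

**Lemma 2.2 (NW reconstruction [NW94, IW01]).** *Let $L=2^\ell$, and let $F$ be $K$-variate. Let $S_1,\dots,S_L$ be sets of size $K$ with pairwise intersections of size at most $3\ell$. Suppose $\mathcal D$ distinguishes $(F(y|_{S_i}))_{i\le L}$ from uniform with advantage $1/10$. Then, with oracles for $F$ and $\mathcal D$, one can find in time $\mathrm{poly}(K,L)$, with probability $1/2$, a circuit $P$ with $\mathcal D$-gates such that $\mathbb E[PF]\ge1/(20L)$.*

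### 2.2 Fourier analysis and probability

Let $T_\rho$ be the noise operator, and let $\mathrm{Stab}_\rho(f)=\mathbb E[f\,T_\rho f]=\sum_U\rho^{|U|}\hat f(U)^2$. This is convex and nondecreasing in $\rho\in[0,1]$.

**Lemma 2.3 ([LMN93, Bop97]).** *An $\mathsf{AC}^0$ circuit of depth $d$ and size $M$ has Fourier weight at most $2M\cdot2^{-t^{1/d}/20}$ above degree $t$. Its average sensitivity is $O(\log M)^{d-1}$.*

**Lemma 2.4 (Hypercontractivity and Paley–Zygmund; see [O'D14]).** *A multilinear polynomial $\Psi$ of degree $t$ in standard Gaussians satisfies $\Pr[|\Psi|\ge\|\Psi\|_2/2]\ge\frac9{16}9^{-t}$.*

**Lemma 2.5 (Read-$k$ families [GLSS15]).** *Consider events determined by independent random variables, where each variable affects at most a $\delta$ fraction of the events. The fraction of events that occur falls $t$ below its mean with probability at most $\exp(-2t^2/\delta)$.*

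### 2.3 Two constant-depth gadgets

**Lemma 2.6 (Resilient functions [AL93, CZ19]).** *There are polynomial-time constructible $\mathsf{AC}^0$ functions $R$ on $N$ bits with $\mathbb E R=o(1)$ and the following property. For every set of $N^{1/3}$ coordinates, a uniform assignment to the other coordinates determines $R$ with probability $1-o(1)$.*

**Lemma 2.7.** *For large $k$ and $r=(kr')^3$, a constructible $\mathsf{AC}^0$ circuit of size $\mathrm{poly}(r)$ maps $r$ uniform bits to $r$ strings of length $r'$ that are uniform and $k$-wise independent.*

*Proof.* By [GUV09], there is an explicit bipartite graph with $r$ left vertices, left degree $\Delta=\mathrm{polylog}(r)$, and at most $\Delta^2k^2$ right vertices, in which left sets of size at most $k$ expand by a factor $3\Delta/4$. Give each right vertex $r'$ random bits, which uses at most $r$ bits. Give each left vertex the coordinatewise product of its neighbors' strings. Every nonempty left set of size at most $k$ has a unique neighbor, which implies $k$-wise independence. Products of $\Delta$ bits are in $\mathsf{AC}^0$. ∎

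## 3 Natural lower bounds without learning

Here we prove Theorem 1.1. For every $n$ and every subcube $Q\subseteq\{\pm1\}^n$, let $r_Q$ be a standard Gaussian. For every point $x$, let $u_x$ be uniform in $[-1,1]$. All these variables are independent. Put

$$\beta_n=\tfrac14n^{-\log n},\qquad \omega_Q=\frac{\beta_n}{20n}(2n)^{-\mathrm{codim}\,Q},\qquad q(x)=\sum_{Q\ni x}\omega_Qr_Q .$$

Define $G(x)=1$ if $u_x\le q(x)$, and $G(x)=-1$ otherwise.

Call $r$ *bounded* if $|r_Q|\le10n$ for all $n$ and all $Q\subseteq\{\pm1\}^n$. This fails with probability at most $\sum_n3^n\cdot2e^{-50n^2}<1/100$. For bounded $r$ we have
$$|q(x)|\le\tfrac12\beta_n(1+1/(2n))^n\le\beta_n\le1/4 .$$
Given such an $r$, the values $G(x)$ are independent with means $q(x)$.

**Lemma 3.1.** *Fix $d$, and let $S$ be large. Fix an $\mathsf{AC}^0\circ G\circ\mathsf{AC}^0$ circuit of depth $d$ and size $S$ on $\ell\le S$ inputs, and let $g$ be the random function it computes. With probability at least $1-2e^{-S^2}$, either $r$ is not bounded or $g$ has a Fourier coefficient of magnitude at least $\exp(-(\log S)^{O(d^2)})$.*

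*Proof of Theorem 1.1.* Let $S=2^{\ell^{\alpha/d^2}}$ for a small absolute constant $\alpha$. For large $\ell$, the bound in Lemma 3.1 exceeds $2^{-\ell/4}$. There are $2^{O(S\log S)}$ circuits. By a union bound and the Borel–Cantelli lemma, the first assertion of item 1 holds for every $d$, almost surely on the event that $r$ is bounded.

Fourier coefficients are computable in time $2^{O(\ell)}$. A random function has one of magnitude at least $2^{-\ell/4}$ with probability at most $2^{\ell+1}\exp(-2^{\ell/2}/2)$. So the property is natural.

For item 2, fix a bounded $r$. By Hoeffding's inequality, a fixed circuit has correlation above $2\beta_n$ with $G_n$ with probability at most $\exp(-\beta_n^22^{n}/2)$. There are $2^{O(n2^{n/2})}$ circuits to consider, so Borel–Cantelli applies again. ∎

### 3.1 Proof of Lemma 3.1

On input $i$, let $X_i$ be the set of points at which the $G$-gates are evaluated. Since there is only one layer, $X_i$ does not depend on $G$. The output is an $\mathsf{AC}^0$ function $C_i$, of depth $d$ and size $S$, of the values $(G(x))_{x\in X_i}$. We identify $C_i$ with its multilinear extension. Only points of dimension at most $S$ are relevant.

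For a set $U$ of points, let $\mathrm{wt}(U)$ be the expected number of $G$-gates whose query lies in $U$, for uniform $i$. The total weight is at most $S$. Set
$$D=\lceil(\log S)^d\rceil,\qquad p=9^{-4D}/2,$$
and let $\kappa=O(D)$ be the least integer with $p^22^\kappa\ge2S^3$.

Call a subcube *light* if its weight is at most $S2^{-\kappa}$. Call a point *exceptional* if it lies in no light subcube of codimension at most $\kappa$.

**Claim 3.2.** *There are at most $S(2S+1)^\kappa$ exceptional points.*

*Proof.* Define the *center* of a subcube by setting each free coordinate to the value whose half has greater weight, breaking ties toward 1. If $x\in Q$ is not the center, we can fix one more coordinate as in $x$ and at least halve the weight. Starting from the whole cube, $\kappa$ such steps reach a light subcube. So an exceptional point is the center of a subcube of codimension less than $\kappa$. ∎

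The next claim shows that the biases at non-exceptional queries have independent components.

**Claim 3.3.** *There is $\tau\le1/(10^4S)$, depending only on $S$ and $d$, with $\log(1/\tau)=(\log S)^{O(d)}$ and the following property. Fix $r_Q$ for all $Q$ that are not light, and let $Y\subseteq X_i$ contain no exceptional point. Then $q|_{X_i}$ is distributed as $q^0+\tau\xi$. Here $\xi$ is a standard Gaussian vector on $Y$, is zero outside $Y$, and is independent of $q^0$.*

*Proof.* Let $x\in Y$ have dimension $n$, and let $Q\ni x$ be light with codimension at most $\kappa$. We isolate $x$ as in [ABFR94]. Choose $j$ uniformly from $\{0,\dots,\lceil\log S\rceil\}$, and sample a subset of $[n]$ at rate $2^{-j}$. It meets any fixed nonempty set in exactly one element with probability $\Omega(1/\log S)$.

Hence there are $m=O(\log^2S)$ sets $R_1,\dots,R_m$ such that every other $n$-bit point of $X_i$ differs from $x$ in exactly one coordinate of some $R_j$. The function
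$$y\mapsto\mathbf 1_Q(y)\prod_{j\le m}\Big(1-\sum_{b\in R_j}\mathbf 1[y_b\ne x_b]\Big)$$
is 1 at $x$ and 0 on the rest of $X_i$. It expands into a signed sum of at most $(S+1)^m$ indicators of subcubes of $Q$. These subcubes are light and have codimension at most $\kappa+m$.

Let $\mathsf M$ be the linear map from the light variables $r_Q$ to their contribution to $q|_{X_i}$. Dividing the coefficients above by the weights $\omega$ gives a vector $a_x$ with $\mathsf Ma_x=e_x$ and
$$\|a_x\|\le B:=\exp(O((\kappa+m)\log S)).$$
For any vector $v$, we have $|v_x|=|\langle\mathsf M^{\top}v,a_x\rangle|\le B\|\mathsf M^{\top}v\|$. Therefore
$$\sum_{x\in Y}v_x^2\le SB^2\,v^{\top}\mathsf M\mathsf M^{\top}v .$$
For $\tau=1/(10^4SB)$, the covariance $\mathsf M\mathsf M^\top$ dominates $\tau^2$ times the projection onto $Y$. This gives the decomposition. ∎

Set $\gamma=p\tau^{2D}/32$, and let $\kappa'$ be the least integer with $\gamma^22^{\kappa'}\ge8S^3$. Call a point *known* if it is exceptional or has weight at least $2^{-\kappa'}$. Then $\kappa'$, $\log(1/\gamma)$, and the logarithm of the number of known points are all $(\log S)^{O(d)}$.

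Let $Y_i$ be the set of unknown points of $X_i$. Let $\Phi(i)$ be $C_i$ evaluated at $G(x)$ for known $x$, and at $q(x)$ for $x\in Y_i$.

**Claim 3.4.** *Fix all $u_x$, and fix $r_Q$ for all $Q$ that are not light. For every $i$, the following event $\mathcal E_i$ has probability at least $p$: either $|\Phi(i)|\ge\tau^D/4$, or $|q(x)|>1/4$ for some $x\in Y_i$.*

*Proof.* Apply Claim 3.3 with $Y=Y_i$, and condition on $q^0$. If $|q^0(x)|>1/2$ for some $x\in Y_i$, then $\mathcal E_i$ has probability at least $1/2$, by the symmetry of $\xi$. So assume otherwise.

The values of $G$ at the known points of $X_i$ are now fixed. Let $C$ be the resulting restriction of $C_i$, and let $c_A$ be its mixed derivative at $q^0$ in the variables $A\subseteq Y_i$. Then $|c_A|\le1$, and
$$\Phi(i)=\sum_{A\subseteq Y_i}c_A\tau^{|A|}\prod_{x\in A}\xi_x .$$

We first show that $\sum_{|A|\le D}c_A^2\ge1/2$. Consider the product distribution with means $q^0$. It can be sampled by fixing each coordinate to the sign of $q^0(x)$ with probability $|q^0(x)|\le1/2$, and choosing the rest uniformly. Whether $x$ is pivotal is independent of whether $x$ was fixed. So Lemma 2.3, applied to the restricted circuits, gives
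$$\sum_x\Pr[x\text{ is pivotal}]\le2\cdot O(\log S)^{d-1}\le D/2 .$$
The Fourier weights of $C$ for this distribution are $w_A=c_A^2\prod_{x\in A}(1-q^0(x)^2)$. They sum to 1, and the last inequality gives $\sum_A|A|w_A\le D/2$. Markov's inequality gives the stated bound.

Now write $\Phi(i)=\Psi+\Psi'$, where $\Psi$ contains the terms of degree at most $4D$. We have
$$\|\Psi\|_2\ge\tau^D/\sqrt2,\qquad \|\Psi'\|_2^2\le\sum_{j>4D}(S\tau^2)^j\le\tau^{4D}.$$
By Lemma 2.4, $|\Psi|\ge\tau^D/3$ with probability at least $\frac9{16}9^{-4D}$. By Chebyshev's inequality, $|\Psi'|\ge\tau^D/12$ with probability at most $144\tau^{2D}\le\frac1{16}9^{-4D}$. The claim follows. ∎

We finish the proof of Lemma 3.1 in three steps.

*The function $\Phi$ is not too small.* A light variable $r_Q$ affects $\mathcal E_i$ only if $X_i$ meets $Q$. This happens for at most an $S2^{-\kappa}$ fraction of the inputs $i$. By Lemma 2.5, at least a $p/2$ fraction of the events $\mathcal E_i$ occur, except with probability $\exp(-p^22^\kappa/(2S))\le e^{-S^2}$. If this holds and $r$ is bounded, then $\mathbb E_i\Phi(i)^2\ge\gamma$.

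*The function $g$ correlates with $\Phi$.* Fix a bounded $r$ and the values of $G$ at known points, such that $\mathbb E_i\Phi(i)^2\ge\gamma$. The remaining values of $G$ are independent, and $g(i)$ has mean $\Phi(i)\in[-1,1]$. Changing one unknown value $G(x)$ changes $\mathbb E_i[g\Phi]$ by at most $2\,\mathrm{wt}(x)$. The squares of these bounds sum to at most $4S2^{-\kappa'}$. By McDiarmid's inequality, $\mathbb E_i[g\Phi]\ge\gamma/2$ except with probability $\exp(-\gamma^22^{\kappa'}/(8S))\le e^{-S^2}$.

*The function $\Phi$ is nearly an average of $\mathsf{AC}^0$ circuits.* Give each $G$-gate an independent random guessing rule. For a gate of arity $n$, choose $U\subseteq[n]$ with probability $\frac12\beta_n(2n)^{-|U|}$, and choose $v$ uniformly in $[-1,1]$. On query $x$, guess 1 if $v\le r_Q/(10n)$ and $-1$ otherwise, where $Q$ is the subcube fixing $x|_U$. With the leftover probability, guess a uniformly random constant. The guess has mean exactly $q(x)$.

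Answer known queries by table lookup. Answer an unknown query with the guess of the first gate that asks it. The resulting random circuit has mean $\Phi(i)$ on input $i$.

Now replace each rule having $|U|>\kappa'$ by a constant. A given rule is replaced with probability at most $2^{-\kappa'}$, so the mean changes by at most $2S2^{-\kappa'}\le\gamma/4$. Every outcome is now an $\mathsf{AC}^0$ circuit of depth $O(d)$ and size $\exp((\log S)^{O(d)})$. One of them has correlation at least $\gamma/4$ with $g$.

By Lemma 2.3, the part of that circuit above some degree $t=(\log S)^{O(d^2)}$ has norm at most $\gamma/8$. Hence $\sum_{|U|\le t}\hat g(U)^2\ge\gamma^2/64$. There are at most $(S+1)^t$ such sets $U$, which proves the lemma. ∎

**Corollary 3.5.** *For every $d$ there is $C$ such that, for $\ell=\lceil(\log n)^C\rceil$, no generator of depth $d$ and polynomial size with one layer of oracle gates has error $1/4$. This holds even if the generator may depend on $f$.*

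*Proof.* Take $f=G_n$. For large $C$, item 1 of Theorem 1.1 gives a distinguisher of size $2^{O(\ell)}$. Reconstruction would approximate $G_n$ by a circuit of quasipolynomial size, contradicting item 2. ∎

## 4 A substitute for parity

**Theorem 4.1.** *Fix an integer $c\ge1$. For all large $\sigma$ and all $a$ with $\sigma\le a\le2^\sigma$, one can construct in time $\mathrm{poly}(a)$ an oracle circuit $\mathrm{Mix}$, of depth depending only on $c$, such that for every $a$-variate Boolean function $h$,*
$$\mathrm{Stab}_{1-1/\sigma}(h)\le0.9\quad\Longrightarrow\quad\mathrm{Stab}_{1-\sigma^{-c}}(\mathrm{Mix}^h)\le2^{-\sigma^c}.$$

In this section, a function is *efficient* if it has a constant-depth oracle circuit that is constructible in time $\mathrm{poly}(a)$ without knowing $h$. Products of $O(\log a)$ bits are efficient. So is sampling from a list of $\mathrm{poly}(a)$ probabilities given with $\mathrm{poly}(a)$ binary digits. Copies of a function always have disjoint inputs.

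Let $k$ be the power of two in $[\sigma^{2c+3},2\sigma^{2c+3})$. Any fixed polynomial in $a$ is $2^{O(\sigma)}\le2^{k/4}$. A *low character* is a parity of fewer than $k$ variables, including the constant 1.

For $1\le j\le k$, put
$$\lambda_j=j^2/k^2,\qquad \rho_j=1-\lambda_j,\qquad \alpha_j=2(-1)^{j+1}\binom{2k}{k+j}\Big/\binom{2k}k .$$
Then $|\alpha_j|\le2$. For a polynomial $Q$ of degree less than $k$, the $2k$-th finite difference of $j\mapsto Q(j^2/k^2)$ vanishes, so
$$Q(0)=\sum_{j=1}^k\alpha_jQ(\lambda_j).\tag{1}$$
In particular, the self-adjoint operator $\Pi=\sum_j\alpha_jT_{\rho_j}$ fixes every low character.

### 4.1 Sensitivity at almost every point

**Lemma 4.2.** *There is an efficient Boolean function $A$ such that all but a $k^{-k}$ fraction of inputs $y$ satisfy $|T_{\rho_j}A(y)|\le1/2$ for every $j$.*

*Proof.* Let $h_1$ be the product of one fresh bit and $O(\log k)$ copies of $h$. Then $h_1$ is balanced, and with enough copies $\mathrm{Stab}_{1-1/\sigma}(h_1)\le k^{-17}$. By convexity, $\mathrm{Stab}_{1-\delta}(h_1)\le1-\sigma\delta/2$ for $\delta\le1/\sigma$.

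If $h_1$ is applied to copies of a balanced function $h'$, the result has stability $\mathrm{Stab}_{\mathrm{Stab}_\rho(h')}(h_1)$ at $\rho$. So composing $h_1$ with itself $O(c)$ times gives an efficient $h_2$ with $\mathrm{Stab}_{1-1/k^2}(h_2)\le k^{-17}$. Hence $\|T_{\rho_j}h_2\|_2^2\le k^{-17}$ for every $j$.

Let $A$ be the function $R$ of Lemma 2.6 applied to $N=k^3$ copies of $h_2$. Call a block $x$ *bad* if $|T_{\rho_j}h_2(x)|>N^{-2}$ for some $j$. This has probability at most $kN^4k^{-17}=k^{-4}$. So $k$ or more blocks are bad with probability at most $(Nk^{-4})^k=k^{-k}$.

Suppose $y$ has fewer than $k$ bad blocks. After noise, the values of $h_2$ on the other blocks are independent, and are jointly within statistical distance $1/N$ of uniform. Lemma 2.6 gives $T_{\rho_j}A(y)=o(1)$. ∎

### 4.2 Cancelling low degrees with private coins

**Lemma 4.3 (Doubling).** *There are efficient Boolean functions $B(y)$ and $\Gamma(y,w)$ such that, for every low character $\chi$ of $y$,*
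$$\big|\mathbb E_{y,w}[\Gamma\chi]-2\,\mathbb E_y[B\chi]\big|\le4^{-k}.$$

*Proof.* Let $N=16k^4$, and choose $t=O(\log k)$ with $(5/8)^t\le1/N$. Put $B(y)=\prod_{s\le t}A(y_s)$. Call $y$ *good* if every $y_s$ satisfies the conclusion of Lemma 4.2.

Fix a good $y$. Take independent $\rho_j$-noisy copies $y'_s,y''_s$ of each $y_s$, and set
$$Z_j=\prod_{s\le t}\frac{A(y_s')+A(y_s'')}2\in\{0,\pm1\}.$$
Then $\mathbb EZ_j=T_{\rho_j}B(y)$ and $\Pr[Z_j\ne0]\le(5/8)^t$. For $b=\pm1$, write $p_{jb}=\Pr[Z_j=b]\le1/N$. Thus
$$\Pi B(y)=\sum_{j,b}b\,\alpha_jp_{jb}.$$

For $1\le i\le k$, let $V_{jbi}\in\{0,1\}$ be the OR of $N$ independent trials. A trial succeeds if a fresh sample of $Z_j$ equals $b$ and an independent coin of probability $\lambda_i$ succeeds. Then $\mathbb EV_{jbi}=\lambda_iQ(\lambda_i)$, where
$$Q(\lambda)=\frac{1-(1-\lambda p_{jb})^N}{\lambda}.$$
This is a polynomial with $Q(0)=Np_{jb}$, and its coefficient of $\lambda^{m-1}$ has magnitude at most $1/m!$. Applying (1) to its terms of degree less than $k$ gives
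$$\Big|\sum_i\frac{\alpha_i}{\lambda_i}\mathbb EV_{jbi}-Np_{jb}\Big|\le\frac{2k}{k!}.$$
Put $c_{jbi}=2b\alpha_j\alpha_i/(\lambda_iN)$. Then
$$\sum|c_{jbi}|\le\frac{16k^4}N=1,\qquad\Big|\sum c_{jbi}\,\mathbb EV_{jbi}-2\Pi B(y)\Big|\le\frac1{k!}.$$

The function $\Gamma$ uses $w$ for all its random choices. It selects the triple $(j,b,i)$ with probability $|c_{jbi}|$, rounded down to a multiple of $2^{-k^2}$. If a triple is selected and $V_{jbi}=1$, it outputs the sign of $c_{jbi}$. Otherwise it outputs a fresh uniform bit.

For good $y$, we get $|\mathbb E_w\Gamma-2\Pi B(y)|\le1/k!+2k^22^{-k^2}$. The other inputs have measure at most $tk^{-k}$, and on them the difference is at most $1+4k$. The average difference is therefore at most $4^{-k}$. Finally, $\mathbb E[(\Pi B)\chi]=\mathbb E[B\chi]$. ∎

**Lemma 4.4 (A test that rarely rejects).** *Let $D=O(\log a)$, $\theta=2^{-D}$ and $\eta=D4^{-k}$. There are efficient functions $H(y)\in\{\pm1\}$ and $\mathrm{Acc}(y,w)\in\{0,1\}$, with $|w|=D\cdot\mathrm{poly}(a)$, such that $M(y)=\mathbb E_w\mathrm{Acc}(y,w)$ satisfies:*

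1. *$M(y)\ge1-2\theta$ for every $y$;*
2. *$|\mathbb E[MH\chi]|\le\eta$ for every low character $\chi$.*

*Moreover, $|\mathbb EH|\le\theta+\eta$.*

*Proof.* Let $H$ be the product of $D$ copies of $B$, and let $\Gamma^*$ be the product of the corresponding copies of $\Gamma$. A low character factors into low characters of the $D$ blocks. So Lemma 4.3 gives
$$\big|\mathbb E[H\chi]-\theta\,\mathbb E[\Gamma^*\chi]\big|\le\eta .$$
The case $\chi=1$ bounds $\mathbb EH$. The test computes $\Gamma^*$, and uses $2D$ further coins to accept with probability
$$(1-\theta)(1-\theta H\Gamma^*)\in[1-2\theta,1].$$
Then $MH=(1-\theta)(H-\theta\,\mathbb E_w\Gamma^*)$, which gives item 2. ∎

### 4.3 Removing the private coins

Let $r'=|w|$ and $r=(kr')^3$. Since $r$ is polynomial in $a$ and $D$, we can choose $D=O(\log a)$ so that
$$\delta:=2r\theta\le1/(16k).$$

A *row* is a tuple $\mathbf y=(y^1,\dots,y^r)$ of inputs to $H$. Its *label* is $\mathbf H(\mathbf y)=(H(y^1),\dots,H(y^r))$. Given $v\in\{\pm1\}^r$, expand $v$ into strings $w^1,\dots,w^r$ by Lemma 2.7, and define
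$$\mathbf{Acc}(\mathbf y,v)=\prod_{b\le r}\mathrm{Acc}(y^b,w^b).$$
We use three estimates:
$$\Pr_v[\mathbf{Acc}(\mathbf y,v)=0]\le\delta\quad\text{for every }\mathbf y,\tag{2}$$
$$\Big|\mathbb E_v\mathbf{Acc}(\mathbf y,v)-\prod_bM(y^b)\Big|\le\delta^k\quad\text{for every }\mathbf y,\tag{3}$$
$$2^r\Pr_{\mathbf y}[\mathbf H(\mathbf y)=v]\le(1+\theta+\eta)^r\le2\quad\text{for every }v.\tag{4}$$
Estimate (2) is a union bound, and (4) follows from the bound on $\mathbb EH$. For (3), apply inclusion–exclusion to the $r$ rejection events. The partial sums of orders $k-1$ and $k$ are the same under $k$-wise and full independence. They enclose both acceptance probabilities and differ by at most $(2r\theta)^k$.

Now define the efficient $\{0,\pm1\}$-valued function
$$F(\mathbf y_1,\dots,\mathbf y_k)=H(y_1^1)\prod_{j=1}^{k-1}\mathbf{Acc}\big(\mathbf y_j,\mathbf H(\mathbf y_{j+1})\big).$$
Its depth is constant because no label depends on the outcome of a test.

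**Lemma 4.5.** *We have $\Pr[F=0]\le1/8$, and $|\mathbb E[F\chi]|\le2^{-k}$ for every low character $\chi$.*

*Proof.* By (2) and (4), each test rejects with probability at most $2\delta$. This gives the first assertion.

Write $\chi=\prod_j\chi_j(\mathbf y_j)$, and define
$$\nu_j(v)=2^r\,\mathbb E\Big[\mathbf 1[\mathbf H(\mathbf y_j)=v]\prod_{s=j}^k\chi_s(\mathbf y_s)\prod_{s=j}^{k-1}\mathbf{Acc}\big(\mathbf y_s,\mathbf H(\mathbf y_{s+1})\big)\Big].$$
Let $m_j=\mathbb E_v\nu_j(v)\in[-1,1]$ and $\Delta_j=\max_v|\nu_j(v)-m_j|$. By (4), $\Delta_k\le3$. Also
$$|\mathbb E[F\chi]|=|\mathbb E_v[v_1\nu_1(v)]|\le\Delta_1 ,$$
so it suffices to bound $\Delta_1$.

For $j<k$, the independence of the rows gives
$$\nu_j(v)=2^r\,\mathbb E_{\mathbf y}\big[\mathbf 1[\mathbf H(\mathbf y)=v]\,\chi_j(\mathbf y)\,W(\mathbf y)\big],\qquad W(\mathbf y)=\mathbb E_{v'}[\nu_{j+1}(v')\mathbf{Acc}(\mathbf y,v')].$$
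Since $\nu_{j+1}-m_{j+1}$ has mean zero,
$$W=m_{j+1}\mathbb E_{v'}\mathbf{Acc}-\mathbb E_{v'}\big[(\nu_{j+1}-m_{j+1})(1-\mathbf{Acc})\big].$$
By (2) and (3), $W(\mathbf y)$ is within $\delta^k+\delta\Delta_{j+1}$ of $m_{j+1}\prod_bM(y^b)$.

Write $\chi_j=\prod_b\chi_{jb}(y^b)$, and note that $2^r\mathbf 1[\mathbf H(\mathbf y)=v]=\prod_b(1+v_bH(y^b))$. By (4), $\nu_j(v)$ is within $2\delta^k+2\delta\Delta_{j+1}$ of
$$m_{j+1}\prod_{b\le r}\big(\mathbb E[M\chi_{jb}]+v_b\,\mathbb E[MH\chi_{jb}]\big).$$
By Lemma 4.4, this is within $(1+\eta)^r-1\le2r\eta$ of a number that does not depend on $v$. A function within $e$ of a constant is within $2e$ of its mean. Hence
$$\Delta_j\le4r\eta+4\delta^k+\Delta_{j+1}/4 .$$
Since $r\eta\le2^{k/4}4^{-k}$, we conclude that $\Delta_1\le3\cdot4^{1-k}+6(r\eta+\delta^k)\le2^{-k}$. ∎

*Proof of Theorem 4.1.* Let $\mathrm{Mix}$ evaluate $k$ copies of $F$ and output the first nonzero value, or 1 if there is none. Thus
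$$\mathrm{Mix}=\sum_{j\le k}F_j\prod_{s<j}\mathbf 1[F_s=0]+\prod_{s\le k}\mathbf 1[F_s=0].$$
By Lemma 4.5 and independence, its correlation with any low character is at most $(k+1)2^{-k}$.

The function has $2^{O(\sigma)}$ inputs. So its Fourier weight on degrees at most $2\sigma^{2c}$ is at most $2^{O(\sigma^{2c+1})}(k+1)^24^{-k}\le2^{-k}$. Higher degrees contribute at most $e^{-2\sigma^c}$ to the stability. The sum is at most $2^{-\sigma^c}$. ∎

## 5 Natural properties imply learning when gates may be nested

**Theorem 5.1 (A generator within $\mathsf{AC}^0$).** *For every $c$ there is $d$ such that, for all large $\ell$ and all $n\ge\ell$, there is a generator of depth $d$ and size $\mathrm{poly}(n)$ that has error $\ell^{-c}$.*

Take $c$ to be a positive integer, and put $L=2^\ell$ and $\epsilon=\ell^{-c}$. We obtain error $2\epsilon$, which suffices since $c$ is arbitrary.

### 5.1 Using the target as the gate

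**Lemma 5.2.** *There is a constant-depth oracle circuit $J$, constructible in time $\mathrm{poly}(n)$, such that every $n$-variate $f$ satisfies at least one of the following:*

1. *a fixed algorithm learns $f$ to error $\epsilon$ in time $\mathrm{poly}(n,L)$;*
2. *$\mathrm{Stab}_{1-\epsilon/2}(J^f)\le L^{-4}$.*

*Proof.* If $\ell\le\log^4n$, let $J$ be the parity of $8\ell/\epsilon=\mathrm{polylog}(n)$ bits. Then item 2 holds.

Otherwise let $\sigma$ be the power of two in $(\sqrt\ell/2,\sqrt\ell]$, and put $\rho=1-1/\sigma$. Let $p(x)$ be the probability that $f$ changes value when $x$ is replaced by a $\rho$-noisy copy.

Suppose first that $\Pr[p(x)\ge1/4]\le\epsilon/2$. Outside this set, $f\cdot T_\rho f>1/2$. Truncating $T_\rho f$ at degree $t=\lceil\sigma\ln(100/\epsilon)\rceil$ changes it by at most $\epsilon/100$ in norm. By estimating the Fourier coefficients up to degree $t$, we find a polynomial within squared distance $\epsilon/8$ of $T_\rho f$. Its sign has error at most $\epsilon$. The time is $n^{O(t)}\le2^{O(\ell)}$, since $\log n<\ell^{1/4}$. So item 1 holds.

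Now suppose that $\Pr[p(x)\ge1/4]>\epsilon/2$. Let $m=\lceil\log(2/\epsilon)\rceil$ and $N=4\cdot8^m$. We define a function $h$ of bits $u_0,\dots,u_N$ and $N$ blocks. Block $j$ contains a point $x_j$ and the random bits for $m$ noisy copies of $x_j$. The block is *active* if $f$ changes value on all $m$ copies. Let $I$ be the index of the first active block, and output $u_If(x_I)$. If no block is active, set $I=0$ and output $u_0$.

A block is active with probability $\mathbb Ep^m\ge(\epsilon/2)4^{-m}\ge8^{-m}$, so $\Pr[I\ne0]\ge0.98$. Given $I\ne0$, fresh noise changes $f(x_I)$ with probability
$$\mathbb Ep^{m+1}/\mathbb Ep^m\ge(\mathbb Ep^m)^{1/m}\ge1/8 .$$
When noise changes $I$, the contribution to the stability averages to zero over the bits $u_j$. Therefore $\mathrm{Stab}_\rho(h)\le1-0.98/8<0.9$.

The arity of $h$ is $\mathrm{poly}(n)\le2^\sigma$. Let $J^f=\mathrm{Mix}^h$, using Theorem 4.1 with exponent $2c+3$. Then item 2 holds. ∎

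### 5.2 Proof of Theorem 5.1

Let $J=J^f$ have $K$ inputs. The construction does not depend on which item of Lemma 5.2 holds. We assume item 2 in the analysis until the last paragraph.

**The generator.** Define the following function on $K'=K(n+1)$ bits:
$$\mathrm{Amp}(x_1,b_1,\dots,x_K,b_K)=J\big(b_1f(x_1),\dots,b_Kf(x_K)\big).$$

Pad $i\in\{\pm1\}^\ell$ with ones to length $\ell^*$, the power of two in $[2\ell,4\ell)$. A *hash bit* is a function $i\mapsto J(s_1i_{j_1},\dots,s_Ki_{j_K})$, with independent uniform signs $s_t$ and positions $j_t\in[\ell^*]$. For $i\ne i'$, the two inputs to $J$ are $\rho$-correlated for some $\rho\in[0,1-1/(2\ell)]$. So the two hash bits agree with probability at most $(1+L^{-4})/2\le2/3$.

For each $t\le K'$, let $\varphi_t$ consist of $\lceil\log_{3/2}(2K')\rceil$ independent hash bits. Let $y_t$ be a uniform table of bits indexed by the values of $\varphi_t$. The seed $z$ specifies all the $\varphi_t$ and $y_t$, and
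$$\mathrm{Gen}^f(z,i)=\mathrm{Amp}\big(y_1[\varphi_1(i)],\dots,y_{K'}[\varphi_{K'}(i)]\big).$$
This circuit has constant depth and polynomial size.

**From a distinguisher to a predictor.** Let $S_i=\{(t,\varphi_t(i)):t\le K'\}$. For $i\neq i'$,
$$\Pr\big[|S_i\cap S_{i'}|\ge3\ell\big]\le\binom{K'}{3\ell}(2K')^{-3\ell}\le L^{-3}.$$
So all intersections are small with probability at least $1-1/L$. With probability at least $1/10$ over the hash functions, the distinguisher retains advantage $1/10$. Lemma 2.2 therefore gives, with constant probability, a circuit $P$ with $\mathbb E[P\cdot\mathrm{Amp}]\ge1/(20L)$.

**From a predictor to a weak learner.** Let $\mu:\{\pm1\}^n\to[0,1]$ be a function we can evaluate, with $\mathbb E\mu\ge\epsilon/2$. In hybrid $j$, each of $f(x_1),\dots,f(x_j)$ in $\mathrm{Amp}$ is independently replaced by a fresh uniform bit, with probability $\mu(x_t)$ for the $t$-th value. Let $c_j$ be the correlation of $P$ with hybrid $j$. Then $c_0\ge1/(20L)$.

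In hybrid $K$, each position is replaced independently with probability $\mathbb E\mu$. Because of the bits $b_t$, the other inputs of $J$ are uniform and independent of the set of replaced positions. So the mean of $J$ over the fresh bits has second moment $\mathrm{Stab}_{1-\mathbb E\mu}(J)\le L^{-4}$. Since $P$ does not see the fresh bits, $|c_K|\le L^{-2}$.

Choose $j\in[K]$ uniformly, and sample all the data of hybrid $j-1$ except $x_j$. The hybrid is then $a_0+a_1f(x_j)$, for constants $a_0,a_1\in\{0,\pm1\}$ that we can compute. Let $W(x_j)$ be $a_1$ times the corresponding restriction of $P$. Then
$$\mathbb E_W\mathbb E_x[\mu fW]=(c_0-c_K)/K\ge1/(40LK).$$
By drawing polynomially many $W$ and estimating their correlations, we find with high probability one with $\mathbb E[\mu fW]\ge\zeta:=1/(200LK)$.

**Boosting.** Start with $V=0$. In each round, let $\mu$ be $1-fV$ truncated to $[0,1]$, and estimate $\mathbb E\mu$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output $\mathrm{sign}(V)$, whose error is at most $\mathbb E\mu\le\epsilon$. Otherwise find $W$ as above, and add $\zeta W$ to $V$.

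To bound the number of rounds, let $\psi(t)=\int_t^\infty\min(1,\max(0,1-s))\,ds$. The potential $\mathbb E\psi(fV)$ is nonnegative and starts at $1/2$. Since $\psi'$ is 1-Lipschitz, each round lowers it by at least $\zeta^2-\zeta^2/2$. So there are at most $\zeta^{-2}$ rounds.

Finally, run this procedure a constant number of times with a time limit, and also run the algorithm from item 1 of Lemma 5.2. Choose the best hypothesis by sampling. For every $f$, it has error at most $2\epsilon$ with probability at least $2/3$. ∎

### 5.3 Application: learning

**Theorem 5.3.** *Let $G$ be any gate family. Suppose that, for every $d$, a $\mathsf P$-natural property is useful against depth-$d$ $\mathsf{AC}^0[G]$ circuits of size $u_d(\ell)$. Then for all $d_0$ and $c$ there are $d$ and $C$ with the following property. Functions with $n$-variate $\mathsf{AC}^0[G]$ circuits of depth $d_0$ and size $s$ can be learned to error $\epsilon$ in randomized time $\mathrm{poly}(n,2^\ell)$, given any*
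$$\ell\ge\max(C,\epsilon^{-1/c})\quad\text{with}\quad u_d(\ell)\ge(ns)^C.$$

*Proof.* If $\ell>n$, query the whole truth table. Otherwise, substitute the circuit for $f$ into the generator of Theorem 5.1. Every $g_z$ then has constant depth $d$ and size at most $(ns)^C$. So the complement of the natural property is a distinguisher of size $2^{O(\ell)}$, and reconstruction learns $f$. ∎

Theorem 1.2 is the case $u_d(\ell)=2^{\ell^{\Omega(1)}}$.

## 6 Much smaller error cannot be achieved in $\mathsf{AC}^0$

With modular gates, [CIKK16] obtain error $1/\mathrm{poly}(n)$ when $\ell=\mathrm{polylog}(n)$. The sensitivity argument of [Vio04] rules this out for fully black-box generators within $\mathsf{AC}^0$.

**Theorem 6.1.** *Fix $d$ and $C$. For large $\ell$ and $\ell^2\le n\le2^{\sqrt\ell}$, no generator of depth $d$ and size $n^C$ has error $\epsilon=\ell^{-4d}$. This holds even if reconstruction has unlimited time, provided it makes at most $2^{C\ell}$ queries to $f$.*

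*Proof.* Consider functions of the first $m=\ell^2$ variables. Let $f_0$ be a uniformly random such function. Obtain $f$ by flipping each of its $2^m$ table entries independently with probability $4\epsilon$.

For fixed $z$ and $i$, the output of the generator is an $\mathsf{AC}^0$ function of the table, of depth $2d$ and size $2^{O(m)}$. By Lemma 2.3,
$$\Pr\big[\mathrm{Gen}^f(z,i)\ne\mathrm{Gen}^{f_0}(z,i)\big]\le4\epsilon\cdot O(m)^{2d-1}=o(1).$$

Let $\mathcal D$ accept the tables within relative distance $1/4$ of some output of $\mathrm{Gen}^{f_0}$. It accepts a uniform table with probability at most $2^{n^C}e^{-2^\ell/8}=o(1)$. By Markov's inequality, $\mathcal D$ is a distinguisher for $\mathrm{Gen}^f$ with probability $1-o(1)$.

However, $\mathcal D$ depends only on $f_0$. Given $f_0$ and the algorithm's view, the unqueried entries are still flipped independently. On each of them, any hypothesis has expected error at least $4\epsilon$. They form a $1-o(1)$ fraction of the table. By Hoeffding's inequality, the total error exceeds $3\epsilon$ with probability $1-o(1)$. ∎

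## 7 Conclusions

Modular gates give the generator of [CIKK16] two features that $\mathsf{AC}^0$ cannot supply: a single layer of oracle calls, and fully black-box reconstruction to very small error. Neither feature is needed for quasipolynomial-time learning of $\mathsf{AC}^0[G]$ to error $1/\mathrm{polylog}(n)$ from weakly exponential natural lower bounds.

Our gates $G_n$ have no small circuits. Is there a counterexample with gates in $\mathsf{P/poly}$, under a cryptographic assumption? Theorem 6.1 concerns only black-box generators. Can another method reach error $1/\mathrm{poly}(n)$ in quasipolynomial time under the hypothesis of Theorem 1.2? Finally, do two layers of oracle calls suffice for constant error?
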